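# Recoverability of Deep Spectrum Cartography: A Proof Without Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrum cartography (SC) estimates a radio map tensor from the spectra recorded at a few locations. Shrestha, Fu, and Hong proved a recoverability theorem for SC in which a deep generator models the spatial field of each emitter. Their proof passes a net through the network, combines it with nets for the spectra, and applies a concentration inequality at every point of the resulting net. This work gives a shorter proof with the same constants. One application of the Cauchy–Schwarz inequality reduces the sampling error of every candidate tensor to that of the zero tensor, so only one scalar average has to concentrate. No net is constructed, no union bound over candidates is taken, and the network's Lipschitz constant is never used. The proof also strengthens the theorem: the covering number can be replaced by 4, and the discretization term can be deleted.

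**Index Terms.** Spectrum cartography, tensor completion, deep generative model, sampling without replacement.

## I. Introduction

A radio map records how received power varies over space and frequency. Sensors occupy only a small part of a region, so most of the map has to be inferred. This task, called *spectrum cartography* (SC), is a tensor completion problem in which entire fibers are either observed or missing.

Completion requires a structural model. The work in [2] describes each emitter's spatial field by a low-rank matrix. To handle heavy shadowing, Shrestha, Fu, and Hong [1] used a learned generator instead. Their main result [1, Theorem 2] bounds the reconstruction error by the noise, the representation error, and a sampling gap. The gap is the largest discrepancy, over all candidate tensors, between the fit at the sensors and the fit over the whole region.

Nearly all of the proof in [1] is spent on this gap, which is handled by discretizing the candidate set. We show that the discretization is unnecessary. The hypotheses bound the total energy of every candidate, and this bound already gives the required uniformity.

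**Contributions.**

- **A Short Proof at Full Strength.** We prove the recoverability theorem, including its bound on the gap, with the original constants and for every sample size and confidence level. The ingredients are the Cauchy–Schwarz inequality and a single use of Serfling's inequality. The latter is quoted in [1], and we include its proof for completeness.
- **A Network-Independent Gap Bound.** The same argument removes the latent dimension, the latent radius, and the Lipschitz constant from the gap bound.

**Notation.** Vectors and matrices are boldface, and tensors are underlined. The fiber of $\underline X$ at location $(i,j)$ is $\underline X(i,j,:)$. The symbols $\circ$ and $\circledast$ stand for the outer and entrywise products, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $[I]=\{1,\dots,I\}$. Logarithms are natural.

## II. Problem Statement and Background

This section recalls the setting of [1] and the existing analysis.

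### A. Problem Setup and Signal Model

Consider $n=IJ$ locations and $K$ frequency bins. The true map $\underline X_\natural$ and the noise $\underline N$ are fixed tensors in $\mathbb R^{I\times J\times K}$, and
$$\underline Y=\underline X_\natural+\underline N .$$
The sensor set $\Omega$ is drawn uniformly from the $m$-element subsets of $[I]\times[J]$, where $1\le m\le n$. The mask $\underline M$ equals one on the fibers indexed by $\Omega$ and zero elsewhere. For $R$ emitters and a generator $\boldsymbol g$, the estimation criterion is
$$\min_{\{\boldsymbol c_r,\boldsymbol z_r\}}\ \Big\|\underline M\circledast\Big(\underline Y-\sum_{r=1}^R \boldsymbol g(\boldsymbol z_r)\circ \boldsymbol c_r\Big)\Big\|_{\rm F}^2. \tag{1}$$

**Assumption 1 (Generator).** The map $\boldsymbol g$ sends $\mathcal Z=\{\boldsymbol z\in\mathbb R^D:\|\boldsymbol z\|_2\le q\}$ to $\mathbb R^{I\times J}$. It is a feedforward network with weight matrices $\boldsymbol A_\ell$ and $\phi_\ell$-Lipschitz activations, and $P=\prod_\ell\phi_\ell\|\boldsymbol A_\ell\|_2<\infty$.

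**Definition 1 (Solution Set).** The set $\mathcal X$ consists of the tensors $\sum_{r=1}^R\boldsymbol g(\boldsymbol z_r)\circ\boldsymbol c_r$ with $\boldsymbol z_r\in\mathcal Z$, $\|\boldsymbol g(\boldsymbol z_r)\|_{\rm F}\le\beta$, and $\|\boldsymbol c_r\|_2\le\alpha$ for all $r$. We take it to be nonempty. Its covering number $\mathsf N(\mathcal X,\varepsilon)$ is the least number of Frobenius balls of radius $\varepsilon$, centered in $\mathcal X$, that cover it.

**Definition 2 (Losses and Gap).** Let
$$\widehat{\mathsf{Loss}}(\underline X)=\frac{\|\underline M\circledast(\underline Y-\underline X)\|_{\rm F}^2}{mK},\qquad \mathsf{Loss}(\underline X)=\frac{\|\underline Y-\underline X\|_{\rm F}^2}{nK},$$
$$\mathsf{Gap}(\underline X)=\sqrt{\widehat{\mathsf{Loss}}(\underline X)}-\sqrt{\mathsf{Loss}(\underline X)},\qquad \mathsf{Gap}^\star(\Omega)=\sup_{\underline X\in\mathcal X}|\mathsf{Gap}(\underline X)|.$$

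The representation error is $\mathsf{Err}_{\rm rep}=\inf_{\underline X\in\mathcal X}\|\underline X-\underline X_\natural\|_{\rm F}$. Let $\upsilon$ and $\nu$ be the largest absolute entries of $\underline X_\natural$ and $\underline N$, respectively, and set
$$a=\upsilon+\nu,\qquad b=\frac{R\alpha\beta}{\sqrt K},\qquad \xi=(a+b)^2,\qquad \omega=\frac1m-\frac1n+\frac1{mn}.$$
These are the same $\xi$ and $\omega$ as in [1].

### B. Prior Art

The proof in [1] adapts the matrix completion analysis of Wang and Xu [3]. It covers the latent ball and carries this cover through the network by a Lipschitz estimate. It then covers the spectra, takes products over the emitters, and controls the error of the bilinear assembly. For a parameter $c>0$, this gives the following estimate of $\mathsf N(\mathcal X,cR)$:
$$\overline{\mathsf N}(c)=\Big(\frac{3\alpha(\alpha+\beta)}{c}\Big)^{RK}\Big(\frac{3Pq(\alpha+\beta)}{c}\Big)^{RD}. \tag{2}$$
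Next, Serfling's inequality [4] is applied at every net point, a union bound is taken, and the result is transferred back to $\mathcal X$. Later SC analyses, for quantized data [5], untrained priors [6], and diffusion priors [7], also estimate covering numbers. We know of no earlier proof of the theorem in [1] that avoids this step.

Several ideas used below come from earlier work. The passage from the gap to the reconstruction error, and the square-root inequality used to bound the gap, are taken from [1], [3]. Controlling a norm ball by the Cauchy–Schwarz inequality is standard in Rademacher analysis [8], [9]. Our contribution is to apply it to the sampling weights for each fixed $\Omega$, and to show that this yields the constants of [1].

## III. Proposed Approach

We compare every candidate with the zero tensor. Only two properties of the solution set are needed:
$$\|\underline X\|_{\rm F}\le R\alpha\beta\quad\text{and}\quad t\underline X\in\mathcal X\qquad\text{for all }\underline X\in\mathcal X,\ t\in[0,1]. \tag{3}$$
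The first follows from the triangle inequality and $\|\boldsymbol S\circ\boldsymbol c\|_{\rm F}=\|\boldsymbol S\|_{\rm F}\|\boldsymbol c\|_2$. The second follows by scaling each $\boldsymbol c_r$. Both remain true if the spectra are constrained to be nonnegative.

### A. Reduction to a Single Average

Write $\Delta=\widehat{\mathsf{Loss}}-\mathsf{Loss}$. The following deterministic lemma replaces the net construction and the union bound.

**Lemma 1.** *For every $\Omega$, every $\underline X\in\mathcal X$, and every $t\in[0,1]$,*
$$|\Delta(t\underline X)-\Delta(\underline 0)|\le t\sqrt\omega\,(\xi-a^2).$$

The proof is in Appendix A. The remaining quantity $\Delta(\underline 0)$ is the deviation of one sample mean of numbers in $[0,a^2]$, to which a classical inequality applies.

**Lemma 2 (Serfling [4]).** *Draw $m$ values uniformly without replacement from a list of $n$ numbers in $[0,h]$. Let $\widehat\mu$ be the sample mean and $\mu$ the mean of the list. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
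$$|\widehat\mu-\mu|\le h\sqrt{\tfrac{\omega}{2}\log\tfrac2\delta}.$$

A proof is recalled in Appendix C. With $h=a^2$, the two lemmas contribute the coefficients $\xi-a^2$ and $a^2$, which add up to exactly $\xi$.

### B. Recoverability Analysis

These lemmas yield the main theorem.

**Theorem 1 (Recoverability).** *In the setting of Sec. II-A, let $\underline X^\star$ be the tensor formed from any optimal solution of (1), and suppose that $\underline X^\star\in\mathcal X$. Then*
$$\frac{\|\underline X^\star-\underline X_\natural\|_{\rm F}}{\sqrt{nK}}\le\frac{\|\underline N\|_{\rm F}}{\sqrt{nK}}+\mathsf{Gap}^\star(\Omega)+\frac{\|\underline M\circledast\underline N\|_{\rm F}+\mathsf{Err}_{\rm rep}}{\sqrt{mK}}. \tag{4}$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$, the bound*
$$\mathsf{Gap}^\star(\Omega)\le\frac{2cR}{\sqrt m}+\Big(\frac{\xi^2\omega}{2}\log\frac{2T}{\delta}\Big)^{1/4} \tag{5}$$
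*holds simultaneously for all of the following pairs $(c,T)$:*

- *(i) $c>0$ and $T\ge\mathsf N(\mathcal X,cR)$;*
- *(ii) $0<c\le3(\alpha+\beta)\min\{\alpha,Pq\}$ and $T=\overline{\mathsf N}(c)$;*
- *(iii) $c\ge0$ and $T\ge4$.*

The proof is in Appendix B. Inequality (4), together with cases (i) and (ii), is [1, Theorem 2] in its covering-number form and its explicit form. Case (iii) is the strengthening. Taking $c=0$ and $T=4$ gives
$$\mathsf{Gap}^\star(\Omega)\le\Big(\frac{\xi^2\omega}{2}\log\frac8\delta\Big)^{1/4}. \tag{6}$$
This bound does not involve $D$, $q$, or $P$, and its proof applies to an arbitrary map $\boldsymbol g$. For comparison, the exponents in (2) sum to $2240$ in the simulation setting $R=7$, $K=64$, $D=256$ of [1].

**Remark 1 (Range of $c$).** The range in (ii) says that both bases in (2) are at least one. This condition is implicit in [1], where a $d$-dimensional ball of radius $\rho$ is covered by $(3\rho/\varepsilon)^d$ balls, which requires $3\rho/\varepsilon\ge1$. Some restriction is unavoidable, because $\overline{\mathsf N}(c)\to0$ as $c\to\infty$ and the logarithm in (5) then becomes negative. Even outside this range, case (i) allows $T=\overline{\mathsf N}(c)$ whenever (2) does bound the covering number. Hence no valid instance of the original statement is lost.

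**Remark 2 (Scope of the Guarantee).** The short proof also exposes a limitation of the theorem. Since $\omega\ge n^{-2}$ and $\xi\ge b^2$, the right-hand side of (5) is at least $b/\sqrt n$ when $T\ge4$. On the other hand, (3) gives
$$\frac{\|\underline X_\natural\|_{\rm F}}{\sqrt{nK}}\le\frac b{\sqrt n}+\frac{\mathsf{Err}_{\rm rep}}{\sqrt{mK}}.$$
Thus, for $T\ge4$, the zero estimate also meets the error bound obtained by inserting (5) into (4). That bound alone therefore does not explain the empirical benefit of the generator reported in [1]. One could instead define $\xi$ through an entrywise bound on the candidates, as in [3]. This would be a different statement, to which the net method still applies and Lemma 1 does not.

## IV. Conclusion

The recoverability theorem of deep SC follows from one Cauchy–Schwarz estimate and the concentration of one sample mean. This argument retains the original constants and the finite-population factor. It also shows that, under the stated norm constraints, the sampling gap has a bound that is independent of the network architecture.

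## Appendix A: Proof of Lemma 1

For a location $p=(i,j)$, put
$$\boldsymbol y_p=\frac{\underline Y(i,j,:)}{\sqrt K},\qquad \boldsymbol x_p=\frac{\underline X(i,j,:)}{\sqrt K},\qquad w_p=\frac{\mathbf 1\{p\in\Omega\}}m-\frac1n,$$
so that $\Delta(t\underline X)=\sum_pw_p\|\boldsymbol y_p-t\boldsymbol x_p\|_2^2$. The definition of $a$, the bound (3), and $|\Omega|=m$ give, respectively,
$$\|\boldsymbol y_p\|_2\le a,\qquad \sum_p\|\boldsymbol x_p\|_2^2\le b^2,\qquad \sum_pw_p^2=\frac1m-\frac1n\le\omega.$$
In particular, $\|t\boldsymbol x_p-2\boldsymbol y_p\|_2\le2a+b$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|\Delta(t\underline X)-\Delta(\underline 0)|
&=t\,\Big|\sum_pw_p\langle\boldsymbol x_p,\,t\boldsymbol x_p-2\boldsymbol y_p\rangle\Big|\\
&\le t(2a+b)\sum_p|w_p|\,\|\boldsymbol x_p\|_2\\
&\le t(2a+b)\,b\sqrt\omega=t\sqrt\omega\,(\xi-a^2).\qquad\blacksquare
\end{aligned}
$$

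## Appendix B: Proof of Theorem 1

**The gap bound.** Apply Lemma 2 to the numbers $\|\boldsymbol y_p\|_2^2\in[0,a^2]$. With probability at least $1-\delta$,
$$|\Delta(\underline 0)|\le a^2\sqrt{\tfrac\omega2\log\tfrac2\delta}.$$
Fix any $\Omega$ for which this holds. The rest of the argument is deterministic.

In all three cases $T\ge1$. Let $\tau=\sqrt{\frac12\log(2T/\delta)}$, so that the last term of (5) equals $(\tau\xi\sqrt\omega)^{1/2}$. Take $\underline X\in\mathcal X$ and $0\le t\le\min\{1,\tau\}$. Lemma 1 and the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ give
$$\mathsf{Gap}(t\underline X)^2\le|\Delta(t\underline X)|\le\tau\sqrt\omega\,a^2+t\sqrt\omega\,(\xi-a^2)\le\tau\xi\sqrt\omega. \tag{7}$$
If $T\ge4$, then $\tau>1$ because $8>e^2$, and the choice $t=1$ proves (5).

**Small values of $T$.** It remains to treat (i) and (ii) when $1\le T<4$. In both cases,
$$\|\underline X\|_{\rm F}\le2TcR. \tag{8}$$
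In case (i), the segment from $\underline 0$ to $\underline X$ lies in $\mathcal X$ by (3), so it is covered by at most $T$ balls of diameter $2cR$. In case (ii), both bases in (2) are at least one, so $T\ge3\alpha\beta/c$ and (8) follows from (3).

Choose $t=1-1/(2T)$. This is allowed in (7), since $4s(1-s)\le1$ gives
$$2t^2=\int_0^t4s\,ds\le\int_0^t\frac{ds}{1-s}=\log(2T)\le2\tau^2.$$
By (8), $\|\underline X-t\underline X\|_{\rm F}\le cR$. By the triangle inequality, replacing $t\underline X$ with $\underline X$ changes each of the two square roots in $\mathsf{Gap}$ by at most $cR/\sqrt{mK}\le cR/\sqrt m$. Together with (7), this proves (5).

**The error bound.** This step follows [1], [3]. For any $\underline X\in\mathcal X$,
$$
\begin{aligned}
\frac{\|\underline X^\star-\underline X_\natural\|_{\rm F}-\|\underline N\|_{\rm F}}{\sqrt{nK}}
&\le\sqrt{\mathsf{Loss}(\underline X^\star)}\\
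&\le\mathsf{Gap}^\star(\Omega)+\sqrt{\widehat{\mathsf{Loss}}(\underline X)}\\
&\le\mathsf{Gap}^\star(\Omega)+\frac{\|\underline M\circledast\underline N\|_{\rm F}+\|\underline X-\underline X_\natural\|_{\rm F}}{\sqrt{mK}}.
\end{aligned}
$$
The first and last steps are triangle inequalities. The middle step uses $\underline X^\star\in\mathcal X$ and $\widehat{\mathsf{Loss}}(\underline X^\star)\le\widehat{\mathsf{Loss}}(\underline X)$. Taking the infimum over $\underline X$ gives (4). $\blacksquare$

## Appendix C: Proof of Lemma 2

This is Serfling's argument [4], written as an induction. It uses Hoeffding's lemma [10]: a random variable $U\in[0,h]$ satisfies $\mathbb E e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2h^2/8}$ for all real $\lambda$.

We may assume $h>0$. Let $\Sigma$ be the sum of the $m$ draws, and put $V_{n,m}=m(n-m+1)/n$. We show by induction on $m$ that
$$\mathbb E e^{\lambda(\Sigma-m\mu)}\le e^{\lambda^2h^2V_{n,m}/8}. \tag{9}$$
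This is trivial for $m=0$ and $m=n$. Otherwise, let $U$ be the first draw, and let $\mu'=(n\mu-U)/(n-1)$ be the mean of the remaining list. Then
$$\Sigma-m\mu=\big[\Sigma-U-(m-1)\mu'\big]+\frac{n-m}{n-1}(U-\mu).$$
Apply the induction hypothesis to the bracket, conditionally on $U$, and then apply Hoeffding's lemma to the last term. This gives (9), because
$$V_{n,m}-V_{n-1,m-1}=\frac{n-m+1}{n}\cdot\frac{n-m}{n-1}\ge\Big(\frac{n-m}{n-1}\Big)^2.$$
Since $V_{n,m}=m^2\omega$, Markov's inequality with $\lambda=\pm4s/(h^2m\omega)$ yields, for $s>0$,
$$\Pr\big[|\widehat\mu-\mu|>s\big]\le2e^{-2s^2/(h^2\omega)}.$$
Taking $s=h\sqrt{(\omega/2)\log(2/\delta)}$ proves the lemma. $\blacksquare$
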